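# Beyond Finite Populations: A Smoothed View of Pareto Set Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Pareto set learning replaces a finite population by one model that maps preferences to solutions. This paper determines how much that can save. For $m$ objectives of class $C^s$, $s\ge3$, it saves nothing in the worst case: a hypervolume gap of $\varepsilon$ requires on the order of $\varepsilon^{-(m-1)}$ bits, which is also the order of a population. The answer changes once a small random linear term is added to the objectives. For fixed $m$ and $s$, a ReLU network of size $\mathrm{poly}(n)\,\varepsilon^{-(m-1)/s}$ then suffices up to logarithms, where $n$ is the number of decision variables. The exponent is optimal for description length, and analytic objectives need only size $\mathrm{poly}(n,\log(1/\varepsilon))$. No convexity, nondegeneracy or connectedness is assumed. The proof rests on a quantitative regularity property: at every scale $\delta$, the global Pareto set is covered by $\mathrm{poly}(n)\,\delta^{-(m-1)}\log^2(1/\delta)$ balls, even when there are exponentially many local optima.

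## 1 Introduction

A problem with $m$ conflicting objectives usually has a continuum of optimal tradeoffs, its Pareto set. Classical algorithms represent this set by a finite population. Pareto set learning (PSL) [2, 3] instead trains a network that returns a solution for any preference. Zhang, Lin, Xue, Chen and Zhang [1] showed that such a network can be trained by maximizing a polar-coordinate form of the hypervolume.

The case for PSL rests on the *regularity property* [4], which says that a typical Pareto set is piecewise an $(m-1)$-dimensional manifold. Three questions separate this property from a guarantee. Firstly, it does not limit the number or size of the pieces, and a nonconvex problem can have exponentially many locally optimal ones. Secondly, the optimal solution can jump or become singular as the preference varies, so approximation rates for smooth functions do not apply. The analysis in [1] bounds the generalization error and leaves the approximation error to universal approximation. Thirdly, it is unclear whether a model is more economical than a population on general nonconvex problems.

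We address these questions by smoothed analysis. An adversary chooses any smooth problem on a box, and one small random linear function, the *tilt*, is added to all objectives. Our contributions are the following.

1. We prove that the global Pareto set of the tilted problem has $(m-1)$-dimensional covering numbers, with a factor polynomial in $n$ (Theorem 1).
2. We construct ReLU Pareto models of size $\mathrm{poly}(n)\,\varepsilon^{-(m-1)/s}$ up to logarithms (Theorem 2). They give a learning rate that includes the approximation error (Theorem 3).
3. We show that this exponent is optimal, and that the advantage over populations disappears without the tilt (Theorem 4).

Table 1: Size needed for hypervolume gap $\varepsilon$, up to factors polynomial in the problem parameters and in $\log(1/\varepsilon)$.

| Representation | Objectives | Size |
|---|---|---|
| Finite population | even linear and tilted | $\varepsilon^{-(m-1)}$ points |
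| Best Pareto model | worst-case $C^s$ | $\varepsilon^{-(m-1)}$ bits |
| ReLU Pareto model | tilted $C^s$ | $\varepsilon^{-(m-1)/s}$ bits, optimal |
| ReLU Pareto model | tilted analytic | $\varepsilon^{0}$ bits |

## 2 Related works

**Guarantees for Pareto Models and Populations.** Besides [1], Chen and Kwok [5] prove a universal approximation theorem for low-rank models, assuming that the target map is continuous. Wegel et al. [6] study the error caused by estimating the objectives from data. For populations, $O(\varepsilon^{-(m-1)})$ points suffice [7], and this order is necessary for the hypervolume [8].

**Structure of Pareto Sets.** Following Smale [9] and Wan, Lovison and Pecci [10] show that the local Pareto set of a generic smooth problem is stratified. Hamada et al. [11] describe the Pareto sets of strongly convex problems, also under generic linear perturbations. These results give no bound on the size of a nonconvex Pareto set. Quantitative transversality [12] counts all critical points, so a direct application costs a factor exponential in $n$. To remove that factor, one must use global optimality.

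**Smoothed Analysis.** Our noise model is that of Beier and Vöcking [13]. They, Röglin and Teng [14], Moitra and O'Donnell [15], and Brunsch and Röglin [16] bound the smoothed number of Pareto optima of integer programs. With all but one objective linear, the bound of [16] on a grid of mesh $\delta$ carries a factor $\delta^{-2m^2}$. Theorem 1 is a continuous, nonlinear counterpart with the natural exponent $m-1$. Cortild and Cartis [17] use smoothing for a different purpose, the convergence rates of continuous optimization methods. Our Lemma 1 is a continuous version of the isolation and winner-gap arguments of [18, 14], and Appendix B.1 uses the classical Lyapunov–Schmidt reduction.

## 3 Background

Let $m\ge2$, $d=m-1$ and $\mathcal X=[0,1]^n$. We consider

$$\min_{x\in\mathcal X}F(x),\qquad F_i(x)=f_i(x)+\langle g,x\rangle,\quad i\in[m].\tag{1}$$

A point $x$ is **weakly Pareto optimal** if no $x'\in\mathcal X$ has $F_i(x')<F_i(x)$ for all $i$. We write $\mathrm{PS}$ for the set of these points, which contains the Pareto set, and $\mathcal T=F(\mathrm{PS})$.

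**Assumption 1.** *There are an integer $s\ge3$ and numbers $L,\phi\ge1$ with the following properties.*

- *The map $f$ is $C^s$ on the open $1/L$-neighborhood of $\mathcal X$, and its partial derivatives of orders $0,\dots,s$ are bounded by $L$ there.*
- *The coordinates of $g$ are independent, lie in $[-1,1]$, and have densities at most $\phi$.*
- *The reference point $r$ satisfies $1/L\le r_i-F_i(x)\le L$ on $\mathcal X$.*

*The problem is **analytic** if the first condition holds, with $s=3$, for a holomorphic extension of $f$ to the complex $1/L$-neighborhood of $\mathcal X$.*

For example, a tilt uniform on a small cube $[-\sigma,\sigma]^n$ has $\phi=1/(2\sigma)$.

For a preference $\lambda$ on the positive unit sphere $\mathbb S_+^{m-1}$, put

$$\rho(x,\lambda)=\min_i\frac{r_i-F_i(x)}{\lambda_i}\in[1/L,\,L\sqrt m],\qquad \rho_{\mathcal X}(\lambda)=\max_{x\in\mathcal X}\rho(x,\lambda).$$

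The **hypervolume** $\mathcal H_r$ of a set is the volume that it dominates below $r$. For compact $A\subset\mathcal X$, polar integration gives $\mathcal H_r(F(A))=c_m\mathbb E_\lambda\max_{x\in A}\rho(x,\lambda)^m$ [19, 1]. Here $c_m$ is the volume of the positive part of the unit ball, and $\lambda$ follows the normalized surface measure. For $m\ge3$ this law differs from that of independent uniform angles.

**Definition 1** (Hypervolume gap). *A Pareto model is a measurable map $x_\beta:\mathbb S^{m-1}_+\to\mathcal X$. Its surrogate hypervolume, called PSL-HV1 in [1], and its gap are*

$$\overline{\mathcal H}_r(\beta)=c_m\mathbb E_\lambda\,\rho(x_\beta(\lambda),\lambda)^m,\qquad \operatorname{gap}(\beta)=1-\overline{\mathcal H}_r(\beta)/\mathcal H_r(\mathcal T).$$

The hypervolume of the model's outputs is at least $\overline{\mathcal H}_r(\beta)$. A small gap also requires the outputs to suit the preferences that produced them.

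Networks are feedforward, may have skip connections, and end by clipping to $\mathcal X$. Their size is the number of nonzero weights and biases.

We fix a failure probability $\eta\in(0,1)$. The letters $c,k$ denote positive integers depending only on $m,s$, and

$$K=(2nL\phi/\eta)^c.$$

We write $a\lesssim b$ for $a\le Kb$. Unindexed constants may change between occurrences. The norm $|\cdot|$ is Euclidean, $\Pi$ denotes Euclidean projection, and $\log=\log_2$.

## 4 Pareto Set Learning via Random Tilts

Assumption 1 holds throughout Sections 4 and 5.

### 4.1 The Size of the Pareto Set

**Theorem 1** (Quantitative regularity). *With probability at least $1-\eta$, for every $\delta\in(0,\frac12]$ the set $\mathrm{PS}$ is covered by*

$$K\,\delta^{-(m-1)}\log^2(1/\delta)$$

*balls of radius $\delta$.*

The proof, in Appendix A, uses the tilt twice. Its leading digits confine $\mathrm{PS}$ to polynomially many small balls. The squared radius of these balls is much smaller than the scale of the remaining digits. Those digits therefore rule out Pareto points at which the Hessian has more than a constant number of small eigenvalues. What remains is a count in constant dimension.

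### 4.2 The Pareto Front as a Union of Patches

**Definition 2** (Patch). *A $\zeta$-patch of degree $D$ is a pair of polynomial maps $P:\mathbb R^q\to\mathbb R^n$ and $Q:\mathbb R^q\to\mathbb R^m$ of degree at most $D$, where $q\le c$ and the coefficients of $P$ have modulus at most $2$. Its domain*

$$A=\{\xi\in[-1,1]^q:\ P(\xi)\in[-\zeta,1+\zeta]^n\}$$

*must be nonempty, and $|Q(\xi)-F(\Pi_{\mathcal X}P(\xi))|\lesssim\zeta$ must hold on $A$.*

Thus $P$ proposes solutions using a bounded number of latent variables, and $Q$ predicts their objective values.

**Proposition 1.** *With probability at least $1-\eta$, for every $\zeta\in(0,\frac12]$ there are $M$ $\zeta$-patches such that each $x\in\mathrm{PS}$ satisfies $|Q(\xi)-F(x)|\lesssim\zeta$ for some patch and some $\xi$ in its domain.*

*①: One can take $M\lesssim\zeta^{-d/s}\log^2(1/\zeta)$, with affine maps $P$ and $D\le s$.*

*②: For analytic problems, one can take $M\lesssim1$ and $D\lesssim\log(1/\zeta)$.*

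The proof is in Appendix B.1.

### 4.3 The Size of a Pareto Model

**Theorem 2** (Approximation error). *For each $\varepsilon\in(0,\frac12]$ there is a finite class $\mathcal N_\varepsilon$ of ReLU networks, independent of $f$ and $g$, such that both $\log|\mathcal N_\varepsilon|$ and the size of each member are at most*

$$K\,\varepsilon^{-(m-1)/s}\log^c(1/\varepsilon).$$

*With probability at least $1-\eta$, for every $\varepsilon$ the class $\mathcal N_\varepsilon$ contains a model with gap at most $\varepsilon$. For analytic problems the same holds with the bound $K\log^c(1/\varepsilon)$.*

The proof is in Appendix B.2.

**Remark 1.** *The exponent of $\varepsilon$ is the one for approximating a $C^s$ function of $m-1$ variables. Jumps between branches, singular points and changes of active constraints do not increase it. Letting $\eta\to0$ shows that the rates hold, with a finite constant, for almost every tilt.*

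## 5 Statistical Guarantees on the Full Hypervolume Gap

Let $\lambda^{(1)},\dots,\lambda^{(N)}$ be independent random preferences, $N\ge2$. The empirical surrogate is $\frac{c_m}N\sum_j\rho(x_\beta(\lambda^{(j)}),\lambda^{(j)})^m$.

**Theorem 3** (Learning rate). *Put $\varepsilon=\frac12N^{-s/(s+d)}$. Suppose that $\hat\beta$ maximizes the empirical surrogate over $\mathcal N_\varepsilon$ up to an error $\varepsilon_{\rm opt}\mathcal H_r(\mathcal T)$. With probability at least $1-3\eta$,*

$$\operatorname{gap}(\hat\beta)\le2\varepsilon_{\rm opt}+K\,N^{-s/(s+m-1)}\log^cN.$$

*For analytic problems, the choice $\varepsilon=1/N$ gives $\operatorname{gap}(\hat\beta)\le 2\varepsilon_{\rm opt}+KN^{-1}\log^cN$.*

*Proof.* Fix a tilt for which Theorem 2 provides a model $\beta^*$ with gap at most $\varepsilon$. The loss

$$\ell_\beta(\lambda)=c_m\big(\rho_{\mathcal X}(\lambda)^m-\rho(x_\beta(\lambda),\lambda)^m\big)/\mathcal H_r(\mathcal T)$$

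has mean $\operatorname{gap}(\beta)$ and lies in $[0,B]$, where $B=(L^2\sqrt m)^m$. Let $\hat\ell_\beta$ be its sample mean. Markov's inequality gives $\hat\ell_{\beta^*}\le\varepsilon/\eta$ with probability at least $1-\eta$, and then $\hat\ell_{\hat\beta}\le\varepsilon/\eta+\varepsilon_{\rm opt}$.

The Chernoff bound gives $\Pr[\hat\ell_\beta\le\operatorname{gap}(\beta)/2]\le e^{-N\operatorname{gap}(\beta)/(8B)}$. By a union bound, outside a further event of probability $\eta$,

$$\operatorname{gap}(\hat\beta)\le2\varepsilon_{\rm opt}+\frac{2\varepsilon}\eta+\frac{8B\ln(|\mathcal N_\varepsilon|/\eta)}N.$$

Now insert the bounds of Theorem 2. $\square$

**Remark 2.** *This controls three of the four terms in the error decomposition of [1], leaving only the optimization error. When $s>m-1$, the total rate is faster than the rate $N^{-1/2}$ proved there for the generalization error alone.*

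## 6 Lower Bounds

**Theorem 4.** *Fix $m\ge2$ and $s\ge3$, and let $r=(2m,\dots,2m)$. There are $L,\sigma,\kappa>0$ such that the following holds for all small $\varepsilon$ and every finite class $\mathcal N$ of Pareto models. Each problem below satisfies the first and third conditions of Assumption 1.*

*① (The exponent is optimal.) Let $n=d$ and let $g$ be uniform on $[-\sigma,\sigma]^n$. If $\log|\mathcal N|\le\kappa\varepsilon^{-d/s}$, there is an $f$ for which, with probability at least $1/2$, every model in $\mathcal N$ has gap above $\varepsilon$.*

*② (The tilt is necessary.) Let $n=2sd+1$ and $g=0$. If $\log|\mathcal N|\le\kappa\varepsilon^{-d}$, there is an $f$ for which every model in $\mathcal N$ has gap above $\varepsilon$.*

*③ (The tilt does not help populations.) Let $n=d$. There is a linear $f$ such that, for every $g\in[-\sigma,\sigma]^n$, a set with hypervolume at least $(1-\varepsilon)\mathcal H_r(\mathcal T)$ has at least $\kappa\varepsilon^{-d}$ points.*

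The proof is in Appendix C. Part ② adapts Whitney's construction of smooth functions with many critical values [20]. Part ③ is the known bound for populations [8], checked under a tilt.

## 7 Conclusion, Limitation, and Future Work

Smoothness alone does not make a Pareto model smaller than a population. Smoothness together with a small random tilt divides the exponent by $s$, at a cost polynomial in the number of variables.

**Limitation and future works.** The guarantees concern the tilted problem, which is unavoidable by Theorem 4②. They do not show that gradient descent finds the model, since (1) contains nonconvex global optimization. The degree of the polynomial $K$ grows with $m$ and $s$ and has not been optimized. Optimality is proved for description length, and we do not claim it for the sample rate of Theorem 3.

## A Proof of Theorem 1

### A.1 Definitions and Preliminaries

Set $h=1/\lceil(2nL\phi/\eta)^C\rceil$, where $C=C(m,s)$ is chosen last. In Appendices A and B.1, the constants $c,k$ and the exponents hidden in $\lesssim$ do not depend on $C$. Only finitely many occur, so we may take $C$ large enough that $a\lesssim b$ always implies $a\le b/h$. Once $C$ is fixed, each $h^{-c}$ is at most a constant of the form $K$.

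We use two elementary facts.

**(Adapted coordinates.)** For each $k$-dimensional subspace $U\subset\mathbb R^n$ there is a set $J\subset[n]$ of size $k$ with

$$|u_J|\ge n^{-k/2}|u|\quad(u\in U),\qquad|\Pi_Uv|\ge n^{-k/2}|v|\quad(v\in\mathbb R^J).$$

Indeed, by Cauchy–Binet, some $k\times k$ submatrix of an orthonormal basis matrix of $U$ has determinant at least $n^{-k/2}$ in modulus. Its singular values are at most $1$, so all are at least $n^{-k/2}$. We call $J$ *adapted* to $U$. If $U\subset\mathbb R^I$, then $J\subset I$.

**(Slice bound.)** Let $g$ have independent coordinates with densities at most $\phi'$. Suppose that any two points of an event that agree outside $J$ are within distance $t$. By Fubini's theorem, the event has probability at most $(\phi't)^{|J|}$.

### A.2 Near-Optimal Sets Are Thin

A *flat* is an affine subspace.

**Lemma 1.** *Fix a nonempty compact $Z\subset\mathcal X$, a continuous $G:Z\to\mathbb R$, and $\varepsilon,\delta\in(0,1)$. Let $O$ be the set of $\varepsilon$-minimizers of $G(x)+\langle g,x\rangle$ on $Z$. Except with probability $\lesssim(\varepsilon/\delta^2)^k$, the set $O$ lies within $\delta$ of a flat of dimension less than $k$.*

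*Proof.* Suppose there is no such flat. Take a $k$-simplex of maximal volume with vertices in $O$. By maximality all its heights exceed $\delta$, so it contains a $k$-ball of radius $\delta/(k+1)$ about its centroid. Let $J$ be adapted to its direction space, and put $a=\delta n^{-k/2}/(k+1)^2$. The projection of $\operatorname{conv}O$ to $\mathbb R^J$ contains a ball of radius $(k+1)a$. It therefore contains a point $p\in a\mathbb Z^J$ together with all points $p+ae_j$, $j\in J$.

For $y\in\mathbb R^J$, let $\Psi(y)$ be the infimum of

$$\sum_lt_l\big(G(x^l)+\langle g_{J^c},x^l_{J^c}\rangle\big)$$

over convex combinations of points $x^l\in Z$ with $\sum_lt_lx^l_J=y$. This function does not depend on $g_J$. Let $v$ be the minimum of $G+\langle g,\cdot\rangle$ on $Z$. On the projection of $\operatorname{conv}O$ we have $v\le\Psi(y)+\langle g_J,y\rangle\le v+\varepsilon$. Hence

$$|ag_j+\Psi(p+ae_j)-\Psi(p)|\le\varepsilon\qquad(j\in J).$$

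For fixed $J$, $p$ and $g_{J^c}$, this has probability at most $(2\phi\varepsilon/a)^k$. There are at most $n^k(2/a)^k$ choices of $(J,p)$. $\square$

Put $G_y(x)=\max_i(F_i(x)-y_i)$, which is a fixed function plus $\langle g,x\rangle$. Let $O(Z,y,\varepsilon)$ be its set of $\varepsilon$-minimizers on $Z$, and define

$$\mathrm{PS}_\varepsilon(Z)=\{x\in Z:\ G_{F(x)}(x')\ge-\varepsilon\text{ for all }x'\in Z\}.$$

Since $G_{F(x)}(x)=0$, we have $x\in\mathrm{PS}_\varepsilon(Z)$ exactly when $x\in O(Z,F(x),\varepsilon)$.

**Lemma 2.** *Let $a,b,\nu$ be positive integers with $a\ge2b+1$. There are $k,c$, depending only on $m,a,b,\nu$, such that for each fixed nonempty compact $Z\subset\mathcal X$ the following holds with probability at least $1-h^\nu$.*

*①: For all $y\in[-L-n,L+n]^m$, the set $O(Z,y,h^a)$ lies within $h^b$ of a flat of dimension less than $k$.*

*②: The set $\mathrm{PS}_{h^a}(Z)$ is covered by $h^{-c}$ balls of radius $2h^b$ with centers in $\mathcal X$.*

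*Proof.* Take an $h^a$-net of the range of $y$ with $\lesssim h^{-am}$ points. Each $O(Z,y,h^a)$ is contained in $O(Z,y',3h^a)$ for some net point $y'$. Apply Lemma 1 at all net points with $k=am+\nu+1$. The failure probability is $\lesssim h^{-am+k}$, hence at most $h^\nu$. This proves ①.

The set $\mathrm{PS}_{h^a}(Z)$ lies within $h^b$ of the resulting flats. Their parts near $\mathcal X$ have an $h^b$-net with $\lesssim h^{-am-bk}$ points. Projecting this net onto $\mathcal X$ proves ②. $\square$

### A.3 A Cover That Survives a Change of Tilt

A cover obtained directly from Lemma 2 tolerates only changes of $g$ smaller than its squared radius. Section A.5 needs much larger changes, and a second round of localization permits them.

**Lemma 3.** *With probability at least $1-2h$, there are $h^{-c}$ balls of radius $2h^{30}$, centered in $\mathcal X$, that cover the sets $\mathrm{PS}$ of all tilts $g'$ with $|g'-g|\le h^{42}$.*

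*Proof.* Apply Lemma 2 to $\mathcal X$ with $(a,b,\nu)=(41,20,1)$, and call the resulting dimension bound $k_1$. Consider all sets

$$Z=\{x\in\mathcal X:\ x_J\text{ lies in a given closed grid cube of side }h^{20}\},\qquad |J|<k_1.$$

This family does not depend on $g$ and has at most $h^{-20k_1}$ members. Apply Lemma 2 to each member with $(a,b,\nu)=(61,30,20k_1+1)$. The total failure probability is at most $2h$. It suffices to show that the sets $\mathrm{PS}_{h^{61}}(Z)$ contain all the points in question.

Let $x$ be weakly Pareto optimal for a tilt $g'$ as in the statement. For the tilt $g$ we then have

$$G_{F(x)}(x')\ge-h^{42}|x'-x|\ge-h^{41}\qquad(x'\in\mathcal X).\tag2$$

So $x$, and every $x'$ with $G_{F(x)}(x')<0$, lie in $O(\mathcal X,F(x),h^{41})$. This set is within $h^{20}$ of a flat of dimension less than $k_1$. Take $J$ adapted to that flat, and a member $Z\ni x$ of the family with this $J$.

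If $x'\in Z$ and $G_{F(x)}(x')<0$, then both points are near the flat and $|x_J-x'_J|\lesssim h^{20}$. Hence $|x-x'|\lesssim h^{20}$, so $|x-x'|\le h^{19}$. Now (2) gives $G_{F(x)}(x')\ge-h^{61}$. Thus $x\in\mathrm{PS}_{h^{61}}(Z)$. $\square$

### A.4 Few Constraints Are Degenerate

Let $\Delta\subset\mathbb R^m$ be the probability simplex and $f_w=\sum_iw_if_i$. Call $(x,w)\in\mathrm{PS}\times\Delta$ a *Pareto pair* if the vector $v=\nabla f_w(x)+g$ has $v_j=0$ whenever $0<x_j<1$.

Every $x\in\mathrm{PS}$ belongs to a Pareto pair. Indeed, $\max_i\langle\nabla F_i(x),x'-x\rangle\ge0$ for all $x'\in\mathcal X$, so the minimax theorem gives a $w$ with $\langle v,x'-x\rangle\ge0$ on $\mathcal X$.

A coordinate $j$ is *degenerate* for the pair if $\operatorname{dist}(x_j,\{0,1\})\le h^{10}$ and $|v_j|\le h^{10}$.

**Lemma 4.** *There is a constant $k_2$ such that, with probability at least $1-h$, every Pareto pair has fewer than $k_2$ degenerate coordinates.*

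*Proof.* Take $c$ from Lemma 2 with $(a,b,\nu)=(9,4,3)$, and put $k_2=c+m$. Fix $J$ of size $k_2$ and $e\in\{0,1\}^J$, and let $Z=\{x\in\mathcal X:x_J=e\}$. The set $\mathrm{PS}_{h^9}(Z)$ depends only on $g_{J^c}$. Except with probability $h^3$, it is covered by $h^{-c}$ balls of radius $2h^4$ centered in $\mathcal X$. Condition on $g_{J^c}$ and fix such a cover.

Suppose that all $j\in J$ are degenerate for $(x,w)$, with $x_j$ near $e_j$. Replacing $x_J$ by $e$ changes $F(x)$ by $\lesssim h^{10}$, so it gives a point of $\mathrm{PS}_{h^9}(Z)$. For some center $z$ and some $w'$ in a fixed $h^4$-net of $\Delta$, we therefore have

$$|g_j+\partial_jf_{w'}(z)|\lesssim h^4\qquad(j\in J).$$

The conditional probability of this is $\lesssim h^{-c-4d+4k_2}\le h^4$. Summing over the at most $(2n)^{k_2}\lesssim1$ choices of $(J,e)$ gives a failure probability $\lesssim h^3$. $\square$

### A.5 Charts

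Divide $[-1,1]^n$ into cubical cells of side $h^{43}$. Call a cell *good* if it contains a tilt satisfying the conclusion of Lemma 3, and each of its $n$ sides has probability at least $h^{45}$ under the law of the corresponding coordinate. The tilt lies in a good cell except with probability $2h+2nh^2\le3h$.

Condition on a good cell, with center $g^0$. The coordinates of $g$ remain independent, with densities at most $\phi h^{-45}$. The cell has diameter at most $h^{42}$, so one fixed list of $h^{-c}$ balls of radius $2h^{30}$ covers $\mathrm{PS}$ for every tilt in it.

Take a center $z$ from this list and a point $w^0$ from a fixed $h^{60}$-net of $\Delta$. Consider the Pareto pairs with

$$|x-z|\le2h^{30},\qquad|w-w^0|\le h^{60}.\tag3$$

Let $J_0$ consist of the $j$ with $\operatorname{dist}(z_j,\{0,1\})\le h^{11}$ and $|\partial_jf_{w^0}(z)+g_j^0|\le h^{11}$. These coordinates are degenerate for every such pair. We discard $(z,w^0)$ if $|J_0|\ge k_2$, which loses no Pareto pair on the event of Lemma 4.

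For $j\notin J_0$ there are two cases. If $z_j$ is farther than $h^{11}$ from $\{0,1\}$, then $0<x_j<1$. Otherwise $v_j\ne0$, so $x_j$ is the endpoint nearest to $z_j$. Hence the face $\Phi$ of $\mathcal X$ whose relative interior contains $x$ is one of at most $3^{k_2}$ faces determined by $z$, $w^0$ and the cell.

A *chart* is such a triple $(z,w^0,\Phi)$, with $z$ replaced by $\Pi_\Phi z$. This replacement preserves (3) for $x\in\Phi$. There are at most $h^{-c_1}$ charts, and they depend only on the cell.

For a chart, let $I$ be the set of free coordinates of $\Phi$ and let $H=\nabla^2_{II}f_{w^0}(z)$. Let $U\subset\mathbb R^I$ be spanned by the eigenvectors of $H$ with eigenvalues of modulus at most $h^{20}$, and let $U^\perp$ be its complement in $\mathbb R^I$. A *solution* in the chart is a pair $(x,w)\in\Phi\times\Delta$ satisfying (3) and

$$\nabla_If_w(x)+g_I=0.\tag4$$

On the event of Lemma 4, every Pareto pair is a solution in some chart.

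**Lemma 5.** *Put $k_3=c_1+2$. With conditional probability at least $1-h$, no chart with $\dim U\ge k_3$ has a solution.*

*Proof.* Let $U'\subset U$ be spanned by $k_3$ eigenvectors. Expand (4) about $(z,w^0)$ and project onto $U'$. By (3) and the bound on third derivatives,

$$|\Pi_{U'}(g+\nabla f_{w^0}(z))|\lesssim h^{20}h^{30}+h^{60}\lesssim h^{50}.$$

Two such tilts that agree outside a set adapted to $U'$ are within distance $\lesssim h^{50}$. The slice bound gives probability $\lesssim h^{(50-45)k_3}$. Now sum over the charts. $\square$

From now on we keep only the charts with $\dim U<k_3$, and fix for each a set $J$ adapted to $U$.

**Lemma 6.** *Let $(x,w)$ and $(x',w')$ be solutions in one chart, for tilts $g$ and $g'$ that agree outside $J$. Then*

$$|x-x'|+|g-g'|\lesssim h^{-20}\big(|\Pi_U(x-x')|+|w-w'|\big).$$

*Proof.* Put $\xi=x-x'$ and $\gamma=g-g'$, both in $\mathbb R^I$. Subtracting the two equations (4) gives $H\xi+\gamma=e$, where $|e|\lesssim h^{30}|\xi|+|w-w'|$. Projecting onto $U$ and $U^\perp$ gives

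$$|\gamma|\lesssim|\Pi_U\gamma|\le|e|+|\Pi_U\xi|,\qquad|\Pi_{U^\perp}\xi|\le h^{-20}(|e|+|\gamma|).$$

Hence $|\xi|+|\gamma|\lesssim h^{10}|\xi|+h^{-20}(|\Pi_U\xi|+|w-w'|)$. The first term is absorbed on the left. $\square$

### A.6 Counting

*Proof of Theorem 1.* Give a solution the coordinates $p=(\Pi_U(x-z),w)$. For $t=2^{-l}$, $l\ge1$, partition $\{u\in U:|u|\le1\}\times\Delta$ into $\lesssim t^{-\dim U-d}$ *pieces* of diameter at most $t$. A piece is *occupied* if it contains the coordinates of a solution.

By Lemma 6 and the slice bound, a given piece is occupied with conditional probability $\lesssim(h^{-65}t)^{\dim U}$. The powers $t^{\pm\dim U}$ cancel. So the expected number of occupied pieces in all retained charts is at most $h^{-c}t^{-d}$.

Apply Markov's inequality with failure probability $h/l^2$ at level $l$. Except with conditional probability $2h$,

$$\#\{\text{occupied pieces at scale }t\}\le h^{-c}t^{-d}\log^2(1/t)\qquad\text{for all }t=2^{-l}.\tag5$$

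Let $\mathcal E$ be the event that the cell is good, the conclusions of Lemmas 4 and 5 hold, and (5) holds. Its probability is at least $1-7h\ge1-\eta$.

By Lemma 6 with $g=g'$, the points $x$ belonging to one piece are within $h^{-21}t$ of each other. On $\mathcal E$, choose the largest dyadic $t\le h^{21}\delta$ and apply (5). $\square$

## B Construction of the Pareto Model

### B.1 Proof of Proposition 1

Fix $g\in\mathcal E$ and a dyadic $t\le h^{61}$. From each piece occupied by a Pareto pair, select one such pair $(\bar x,\bar w)$, with coordinates $\bar p$. We build one patch for each selected pair.

**Local parametrization.** Let $p=(u,w)\in U\times\mathbb R^m$ satisfy $|p-\bar p|<h^{60}$. On the ball $\{v\in U^\perp:|v|\le h^{25}\}$, define

$$\Gamma_p(v)=v-(H|_{U^\perp})^{-1}\Pi_{U^\perp}\big(\nabla_If_w(z+u+v)+g_I\big).$$

Its derivative in $v$ has norm $\lesssim h^{-20}h^{25}$, hence at most $1/2$. The point $\bar v=\Pi_{U^\perp}(\bar x-z)$ has $|\bar v|\le2h^{30}$ and $|\Gamma_p(\bar v)-\bar v|\lesssim h^{40}$. So $\Gamma_p$ maps the ball into its interior and has a unique fixed point $v(p)$.

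Put $\psi(p)=z+u+v(p)$. By uniqueness, every solution in the piece satisfies $x=\psi(p)$. The implicit function theorem shows that $\psi$ is $C^{s-1}$. Differentiating $v=\Gamma_p(v)$ repeatedly, and using $\|(\mathrm{Id}-\partial_v\Gamma_p)^{-1}\|\le2$, bounds its derivatives through order $s-1$ by $h^{-c}$. For analytic problems the same argument works over $\mathbb C$, and $\psi$ is holomorphic.

**Part ①.** Let $V\subset\mathbb R^I$ be the span of three sets of vectors:

- the coefficients of the Taylor polynomial of $\psi-\bar x$ at $\bar p$, of degree $s-2$;
- the gradients $\nabla_IF_i(\bar x)$, $i\in[m]$;
- the vectors $e_j$ for which $j\in I$ is degenerate for $(\bar x,\bar w)$.

Then $q=\dim V\le c$. Put $R=h^{-21}t\le h^{40}$. For a Pareto pair $(x,w)$ in the piece, let $\tilde x=\bar x+\Pi_V(x-\bar x)$. Both $x$ and $\tilde x$ are within $R$ of $\bar x$. Taylor's theorem gives $|\tilde x-x|\le h^{-c}t^{s-1}$.

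The point $\tilde x$ is feasible. It agrees with $x$ outside $I$ and in the degenerate coordinates. In each remaining coordinate, (4) shows that $\bar x_j$ is farther than $h^{10}>R$ from $\{0,1\}$.

Moreover, $\tilde x-x$ is orthogonal to each $\nabla F_i(\bar x)$. This gains one order:

$$|F(\tilde x)-F(x)|\lesssim R\,|\tilde x-x|\le h^{-c}t^s.$$

Let $P(\xi)=\bar x+R\sum_l\xi_lb_l$, where $b_1,\dots,b_q$ is an orthonormal basis of $V$. Let $Q$ be the Taylor polynomial of $F\circ P$ at $0$, of degree $s-1$. Then $|Q-F\circ P|\lesssim R^s$ on $[-1,1]^q$, and $\tilde x=P(\xi)$ for some $\xi\in A$. On $A$ we also have $|F(P(\xi))-F(\Pi_{\mathcal X}P(\xi))|\lesssim\zeta$.

Choose the largest dyadic $t\le h^{c}\zeta^{1/s}$, with $c$ large enough that the preceding errors are $\lesssim\zeta$. The bound on $M$ follows from (5).

**Part ②.** Choose the largest dyadic $t\le h^{61}$, so that $M\le h^{-c}$ by (5). In orthonormal coordinates write $p=\bar p+h^{61}\xi$, where $q=\dim U+m$. The piece lies in $\xi\in[-1,1]^q$.

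As functions of $\xi$, both $\psi$ and $F\circ\psi$ are holomorphic on the polydisc of radius $4$. Their components are bounded there by $2$ and by $K$, respectively. By Cauchy's estimates, their coefficients of multi-index $\alpha$ are at most $2\cdot4^{-|\alpha|}$ and $K4^{-|\alpha|}$. So their Taylor polynomials $P,Q$ of degree $D=\lceil\log(K/\zeta)\rceil$ have error at most $\zeta$ on $[-1,1]^q$.

A Pareto pair in the piece therefore has $\xi\in A$ and $|Q(\xi)-F(x)|\le\zeta$. For every $\xi\in A$ we have $|\psi-\Pi_{\mathcal X}P|\lesssim\zeta$, and hence $|Q-F(\Pi_{\mathcal X}P)|\lesssim\zeta$. $\square$

### B.2 Proof of Theorem 2

We use three published results.

- **Quantifier elimination [21].** A first-order formula over $\mathbb R$ with a fixed total number of variables, involving at most $S\ge2$ polynomials of degree at most $S$, is equivalent to a quantifier-free formula whose length and degrees are $S^{O(1)}$.
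- **Remez inequality [22].** If a polynomial of degree at most $S$ has supremum norm $1$ on a convex body in $\mathbb R^l$, then it has modulus at most $\omega$ on at most a fraction $4l\,\omega^{1/S}$ of that body.
- **Multiplication [23].** For $B\ge1$ and $\omega\le\frac12$, a ReLU network of size $O(\log(B/\omega))$, with weights $O(B^2)$, multiplies two numbers in $[-B,B]$ to accuracy $\omega$.

**Lemma 7.** *Let $\chi:(0,1]^m\to[-1,1]$. Suppose that the relation $\chi(u)\ge t$ is given by a quantifier-free formula whose length and degrees are at most $S\ge2$. Let $\tau\le\frac12$ be a power of two. There is a ReLU network that, outside a set of measure $\tau$, outputs a multiple of $\tau$ within $\tau$ of $\chi(u)$. Its size and the logarithm of its largest weight are at most $(S\log(1/\tau))^c$.*

*Proof.* Normalize each nonzero polynomial in the formula to have supremum norm $1$ on $[0,1]^m\times[-2,2]$. Its coefficients are then at most $2^{cS}$. Put $\omega=(\tau^2/(16(m+1)S))^S$. By the Remez inequality, the set $E$ on which one of these polynomials has modulus at most $\omega$ has measure at most $\tau^2$.

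Consider the grid $t_0+j\tau$, $0\le j<4/\tau$. Averaging over $t_0\in[-2,-2+\tau]$ gives a $t_0$ such that, outside a set of $u$ of measure $\tau$, no point $(u,t_0+j\tau)$ lies in $E$.

For the remaining $u$, a network can decide exactly whether $\chi(u)\ge t_0+j\tau$. It evaluates each polynomial to accuracy $\omega/2$ by repeated multiplication. It converts each value $y$ into the exact sign bit $(y/\omega+\frac12)_+-(y/\omega-\frac12)_+$. It then evaluates the Boolean formula on these bits.

A binary search with $\log(4/\tau)$ such tests finds the largest $j$ with $\chi(u)\ge t_0+j\tau$. The network outputs $-2+(j+1)\tau$. $\square$

*Proof of Theorem 2.* Take the patches of Proposition 1, indexed by $\pi\in[M]$, with $\zeta=\varepsilon/K$ for a sufficiently large $K$. In particular, $r_i-Q_i\ge1/(2L)$ on each domain. For $u\in(0,1]^m$ put

$$\gamma(y,u)=\max_i\frac{u_i}{2L(r_i-y_i)}.$$

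Where all $r_i-y_i\ge1/(2L)$, this function lies in $[0,1]$ and is $2L$-Lipschitz in $y$.

**Solving each patch.** Let $\gamma_\pi(u)$ be the minimum of $\gamma(Q(\xi),u)$ over the domain of patch $\pi$. Let $\xi_\pi(u)$ be its lexicographically least minimizer. These functions have first-order definitions in a bounded number of variables, using $O(n)$ polynomials of degree $O(D)$. After quantifier elimination, Lemma 7 applies to $\gamma_\pi$ and to each coordinate of $\xi_\pi$, with $S\le K\log^c(1/\varepsilon)$.

Use the largest power of two $\tau\le\zeta/(M(D+1)^c)$. The exceptional sets have total measure $\lesssim\zeta$. Clip the estimate of $\xi_\pi$ to $[-1,1]^q$, where $P$ has Lipschitz constant $\lesssim(D+1)^{q+1}$. Then evaluate $P$ to accuracy $\zeta$ and clip to $\mathcal X$.

This gives a subnetwork of size $K\log^c(1/\varepsilon)$ for each patch. Outside the exceptional sets, it outputs $\hat\gamma_\pi\in\tau\mathbb Z$ and $\hat x_\pi\in\mathcal X$ with

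$$|\hat\gamma_\pi-\gamma_\pi(u)|\le\tau,\qquad|\gamma(F(\hat x_\pi),u)-\gamma_\pi(u)|\lesssim\zeta.$$

**Selecting a patch.** The numbers $a_\pi=\hat\gamma_\pi+\pi\tau/M$ differ pairwise by at least $\tau/M$. A tree of ReLU units computes $a=\min_\pi a_\pi$. Since $\hat x_\pi\in[0,1]^n$, the vector

$$\hat x=\sum_\pi\big(\hat x_\pi-(M/\tau)(a_\pi-a)\mathbf1\big)_+$$

is exactly the output of the minimizing patch. A final clipping makes $\hat x$ feasible on exceptional inputs too.

Every minimizer of $\gamma(F(\cdot),u)$ lies in $\mathrm{PS}$. By Proposition 1, outside the exceptional sets,

$$\gamma(F(\hat x),u)-\min_{x\in\mathcal X}\gamma(F(x),u)\lesssim\zeta.\tag6$$

**Bounding the gap.** By polar integration, there is $R\in[\frac12,1]$ such that $u=R\lambda$ is exceptional for a fraction $\lesssim\zeta$ of the preferences. Feed $R\lambda$ to the network. We have $\gamma(F(x),R\lambda)=R/(2L\rho(x,\lambda))$ and $1/L\le\rho\le L\sqrt m$. Hence (6) gives a gap $\lesssim\zeta$, which is at most $\varepsilon/2$. The size is at most $MK\log^c(1/\varepsilon)$.

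**Making the class finite.** The depth and the logarithm of the largest weight are at most $K\log^c(1/\varepsilon)$. Each layer amplifies an error by at most the size times the largest weight. After enlarging $K$ and $c$, rounding the weights to $K\log^c(1/\varepsilon)$ bits therefore changes every output by at most $\zeta$, and the gap by at most $\varepsilon/2$.

Let $\mathcal N_\varepsilon$ consist of all networks that obey these bounds on size and precision. Listing the position and value of each weight bounds $\log|\mathcal N_\varepsilon|$ as claimed. $\square$

## C Proof of Theorem 4

In this appendix all constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $m,s$.

**The base problem.** For $g\in[-\sigma,\sigma]^d$ and $y\in\mathbb R^d$, define

$$S_gy=\Big(y_1,\dots,y_d,-\sum_jy_j\Big)+\langle g,y\rangle\mathbf1.$$

Put $a_m=(1+\sum_jg_j)/m$ and $a_j=a_m-g_j$ for $j\le d$. Then $\sum_ia_i=1$ and $\langle a,S_gy\rangle=0$. For small $\sigma$, all $a_i\ge1/(2m)$ and $S_g$ is a uniformly bi-Lipschitz bijection onto $a^\perp$. Hence, for some $\kappa_0>0$,

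$$\max_i(S_gy)_i\ge\kappa_0|y|.\tag7$$

For $y\in[0,1]^d$, let $\lambda(y)=(r-S_gy)/|r-S_gy|$. This radial projection is uniformly bi-Lipschitz, and its coordinates are bounded below. For any objective map $F$,

$$\rho(x,\lambda(y))=|r-S_gy|-E(x,y),\qquad E(x,y)=\max_i\frac{F_i(x)-(S_gy)_i}{\lambda_i(y)}.$$

In all examples below, $\rho$ is bounded above and below by positive constants. So the gap of a model is at least a constant times the integral over $y$ of its *excess*

$$E(x_\beta(\lambda(y)),y)-\min_xE(x,y).$$

**Part ③.** Take $f=S_0$, so that $F=S_g$. By (7), $E(x,y)\ge\kappa_0|x-y|$, while $E(y,y)=0$. The hypervolume of a finite set $A$ equals the surrogate of the model that picks its best member for each preference. Its gap is thus $\Omega(\int\operatorname{dist}(y,A)\,dy)$. This is $\Omega(|A|^{-1/d})$, because balls whose radius is a small multiple of $|A|^{-1/d}$, centered on $A$, cover at most half of the cube.

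**A counting argument.** The other parts use Assouad's hypercube method. Let problems be indexed by $\omega\in\{0,1\}^M$, and let $Y_1,\dots,Y_M\subset[0,1]^d$ be disjoint sets of volume $\Omega(1/M)$. Suppose that a measurable *decoder* $b(x,y)\in\{0,1\}$, independent of $\omega$, has the following property:

$$y\in Y_p\ \text{ and }\ b(x,y)\ne\omega_p\quad\Longrightarrow\quad x\text{ has excess }\Omega(\alpha)\text{ at }y.\tag8$$

Fix a model. On each $Y_p$, its decoded bit takes some value on at least half of the set. By Hoeffding's inequality, a uniform $\omega$ differs from these values in at least $M/4$ places, except with probability $e^{-M/8}$. The gap is then $\Omega(\alpha)$.

Take $\alpha$ of order $\varepsilon$, with a sufficiently large constant. If $|\mathcal N|e^{-M/8}\le\frac12$, then for at least half of all $\omega$, every model in $\mathcal N$ has gap above $\varepsilon$.

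**Part ①.** Divide $[0,1]^d$ into $M=l^d$ equal cubes and put $\alpha=l^{-s}$. Let $\theta_p$ be a rescaled smooth bump with values in $[0,1]$, supported in cube $p$ and equal to $1$ on the concentric cube of half the side. Let $Y_p$ be the concentric cube of a quarter of the side. The maps

$$f^\omega(x)=S_0x+\alpha\sum_p\omega_p\theta_p(x)\,e_m$$

have uniformly bounded derivatives through order $s$. Define $b(x,y)=1$ if $|x-y|>\kappa_1\alpha$, and $b(x,y)=0$ otherwise. Let $y\in Y_p$ and $\lambda=\lambda(y)$.

If $\omega_p=0$, then $E(y,y)=0$ and $E(x,y)\ge\kappa_0|x-y|$. So (8) holds.

If $\omega_p=1$, put $t=\alpha a_m/\langle a,\lambda\rangle$. Since $a_1\lambda_1$ is bounded below, $\alpha/\lambda_m-t=\Omega(\alpha)$. The vector $t\lambda-\alpha e_m$ lies in $a^\perp$, so it equals $S_g(x^*-y)$ for some $x^*$ with $|x^*-y|=O(\alpha)$. For large $l$ we have $\theta_p(x^*)=1$, and therefore $E(x^*,y)=t$. On the other hand, $b(x,y)=0$ implies $E(x,y)\ge\alpha/\lambda_m-O(\kappa_1\alpha)$. So (8) holds for small $\kappa_1$.

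The counting argument applies for every $g$, with $M=\alpha^{-d/s}$. Fubini's theorem gives one $\omega$ that defeats $\mathcal N$ for at least half of the tilts.

**Part ②.** Name the variables $x_{ij}$, for $i\in[d]$ and $j\in[2s]$, and $x_n$. Let $\chi:\mathbb R\to[0,1]$ be smooth and $2$-periodic, equal to $0$ on $[0,\frac13]$ and to $1$ on $[\frac23,1]$. On each of the $2^l$ intervals at stage $l$ of the middle-thirds construction, $(\chi(3^{\nu-1}t))_{\nu\le l}$ is a constant binary string. Each string occurs once. Put $\alpha=4^{-sl}$ and

$$z_i(x)=\sum_{\nu=1}^l\sum_{j=1}^{2s}2^{-2s(\nu-1)-j}\,\chi(3^{\nu-1}x_{ij}).$$

The derivatives of $z$ through order $s$ are bounded uniformly in $l$, because $\sum_\nu(3/4)^{s\nu}$ converges.

The products of the stage-$l$ intervals form $M=\alpha^{-d}$ disjoint cubes in the first $n-1$ variables. The map $z$ is constant on each. It takes each value $p\in\{0,\alpha,\dots,1-\alpha\}^d$ on exactly one of them, which we call cube $p$.

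Let $\theta_p\ge0$ be a rescaled smooth bump supported in cube $p$, with maximum $1$. Since $\alpha3^{sl}\le1$, the maps

$$f^\omega(x)=S_0z(x)-\kappa_1\alpha\,(2x_n-1)\sum_p(2\omega_p-1)\theta_p(x)\,\mathbf1$$

have uniformly bounded derivatives through order $s$ near $\mathcal X$. Take $\kappa_1\le\kappa_0/2$ and $Y_p=\{y\in[0,1]^d:|y-p|\le\kappa_2\alpha\}$, with $\kappa_2$ sufficiently small relative to $\kappa_1$. Let $b(x,y)=1$ exactly when $x_n>\frac12$.

Let $y\in Y_p$. At a maximum of $\theta_p$, with $x_n=\omega_p$, we have $E(x,y)\le-\kappa_1\alpha/2$. Now suppose that $b(x,y)\ne\omega_p$. If $x$ lies over cube $p$ or over no cube, the added term is nonnegative, so $E(x,y)\ge0$ by (7). If $x$ lies over another cube $p'$, then $|p'-y|\ge\alpha/2$, and (7) with $\kappa_1\le\kappa_0/2$ again gives $E(x,y)\ge0$.

Thus (8) holds with $M=\alpha^{-d}$, and the counting argument completes the proof. $\square$
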